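# A Short Convergence Proof for an Algorithm for Continuous Chebyshev Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that every limit point of the algorithm of Jing and Fam for nonlinear continuous Chebyshev approximation is stationary. As in their proof, the local maxima of the error are assumed to exist, and the maximum error is assumed to be attained at finitely many points for each iterate and each limit point. Analyticity is not needed: the approximating function is twice continuously differentiable, and the function to be approximated is bounded and may be discontinuous. The same estimates give quadratic convergence when the iterates tend to a regular point, even one on the boundary of the parameter region. An example shows that the finiteness assumption at the limit point cannot be omitted.

**1. Introduction.** The problem treated here is that of minimizing

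$$e(A)=\sup_{x\in\Delta}E(A,x),\qquad E(A,x)=|F(A,x)-f(x)|,$$

over a compact convex set $\Omega\subset\mathbb R^n$. The set $\Delta$ is a finite union of compact real intervals, $F$ is of class $C^2$ near $\Omega\times\Delta$, and $f$ is bounded. This includes the setting of Jing and Fam [8], where $\Omega$ is a polytope, $F$ is analytic, and $f$ is piecewise analytic with possible jumps.

Their algorithm linearizes the error at its current local maxima and minimizes the resulting model over a box of adjustable radius. Their main result [8, Theorem 3] is that all limit points of the iterates are stationary. We prove this result, and the accompanying statement that the iteration can be continued from any nonstationary point [8, Theorem 2]. We keep the two standing assumptions of their proof, namely existence of the local maxima and finiteness of the sets of maximum points. Both are stated precisely in Section 2.

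For a fixed finite family of error functions, methods of this kind were analyzed by Madsen [9] and by Madsen and Schjær-Jacobsen [10]. In the continuous problem the local maxima move, split and disappear, and the accuracy of the model has to be proved. Later theories of nonsmooth trust-region methods, such as those of Apkarian, Noll and Ravanbod [2], Christof, De los Reyes and Meyer [5], and Manns [11], take this accuracy as a hypothesis. They also treat different radius updates. In [5], for example, the radius is at least a fixed positive number after every accepted step. The only earlier proof that we know for the present algorithm is the original one.

That proof uses the first nonvanishing derivative of the error at each maximum to obtain a Hölder estimate for the motion of the maximum points. It then derives a formula for the directional derivatives of $e$, constructs a neighborhood subject to five conditions, and argues separately for one limit point and for several. We replace these steps by three short ones.

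- Compactness alone gives the accuracy of the model. No rate for the motion of the maxima is required.
- A single comparison point and convexity give all the descent estimates. No derivative formula is required.
- A single monotone quantity shows that a nonstationary limit point would attract the whole sequence. The radii would then tend to zero while eventually increasing.

The ingredients have precedents. Following maximum points by compactness is the device behind Danskin's theorem [7], and the upper estimate in Lemma 1 is the property called strictness in [2]. An inequality of the form (9) appears as [8, (25)]. Bounding distances by the decrease of a function is familiar from Caristi's theorem [4] and from the capture arguments of Absil, Mahony and Andrews [1]. Our contribution is the short route through these ideas. No result of the cited papers is used in the proofs.

Section 2 recalls the algorithm, and Section 3 contains the whole convergence proof. Section 4 treats the rate of convergence in the regular case. Section 5 gives two examples concerning the hypotheses and the stopping test.

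**2. The Algorithm.** Throughout, $\|\cdot\|$ is the maximum norm, $(\cdot,\cdot)$ is the usual inner product, and $\nabla$ is the gradient with respect to $A$. Let $\omega$ be the diameter of $\Omega$, which we may assume positive, and put

$$S(A,d)=\{Z\in\Omega:\|Z-A\|\le d\},\qquad G(x,\alpha)=\{y\in\Delta:|y-x|\le\alpha\}.$$

We write $R=F-f$, so that $\nabla E=(\operatorname{sgn}R)\nabla F$. Where $R=0$, the sign may be given any value in $[-1,1]$. Let $X(A)$ be the set of local maximum points of $E(A,\cdot)$, and let $X_m(A)$ be the set of points where $E(A,x)=e(A)$.

The function $e$ is Lipschitz continuous. For a sufficiently large constant $K'$, the function $e(Z)+K'(Z,Z)$ is a supremum of the convex functions $\pm R(Z,x)+K'(Z,Z)$. It is therefore convex, and the one-sided directional derivatives $e'(A;Z-A)$ exist. The point $A$ is *stationary* if $e'(A;Z-A)\ge0$ for all $Z\in\Omega$.

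To say precisely that the local maxima of a discontinuous error exist, we use its upper semicontinuous envelope

$$\bar E(A,x)=\lim_{\alpha\downarrow0}\ \sup_{y\in G(x,\alpha)}E(A,y).$$

The standing assumptions are the following.

(H1) *For each $A\in\Omega$, local suprema are attained: $E(A,x)=\bar E(A,x)$ at every local maximum point $x$ of $\bar E(A,\cdot)$.*

(H2) *The set $X_m(A)$ is finite whenever $A$ is an iterate or a limit point of the iterates.*

For continuous $f$ we have $\bar E=E$, and (H1) is automatic. In general, (H1) implies that the local maximum points of $\bar E(A,\cdot)$ belong to $X(A)$, and that its global maximum points form the nonempty set $X_m(A)$.

Assumption (H1) expresses the existence assumption at the start of [8, Section 2]. Finiteness at the iterates is assumed in the same section, where parameters giving a constant error are set aside. Finiteness at the limit points is used in [8, Lemmas 1 and 3], although it is not repeated in the statement of the theorem. Example 1 shows that it is indispensable.

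Fix constants $\gamma,\gamma_1\in(0,1)$, $\gamma_2>1$ and $0<\beta_1\le\beta_2\le1-\beta_1$. Starting from $A_0\in\Omega$ and $d_0>0$, the algorithm proceeds as follows.

*Step 1.* Determine $X(A_k)$ and form $m_k=m_{A_k}$, where

$$m_A(Z)=\sup_{x\in X(A)}\big[E(A,x)+(\nabla E(A,x),Z-A)\big].\tag{1}$$

*Step 2.* Let $\bar A_k$ be any minimizer of $m_k$ on $S(A_k,d_k)$. Put

$$\bar e_k=m_k(\bar A_k),\qquad D_k=e(A_k)-\bar e_k,\qquad t_k=\|\bar A_k-A_k\|.$$

*Step 3.* Stop if $D_k=0$. Otherwise let $A_{k+1}=A_k+\theta(\bar A_k-A_k)$, where $\theta$ is the first of $1,\gamma,\gamma^2,\dots$ for which

$$e(A_{k+1})\le e(A_k)-\beta_1\theta D_k.\tag{2}$$

*Step 4.* Call the iteration *successful* if

$$|e(\bar A_k)-\bar e_k|\le\beta_2D_k.\tag{3}$$

Put $d_{k+1}=\gamma_2t_k$ in that case, and $d_{k+1}=\gamma_1t_k$ otherwise.

The function $m_A$ is convex and $m_A(A)=e(A)$. Hence $D_k\ge0$, and $D_k>0$ implies $t_k>0$. In particular, all the radii are positive.

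**3. The Convergence Theorem.** Since $F$ is of class $C^2$, there is a constant $K$ such that

$$\begin{aligned}|R(Z,x)-R(A,x)-(\nabla F(A,x),Z-A)|&\le K\|Z-A\|^2,\\ |(\nabla F(A,x)-\nabla F(A,y),h)|&\le K|x-y|\,\|h\|\end{aligned}\tag{4}$$

for $A,Z\in\Omega$, $x,y\in\Delta$ and $h\in\mathbb R^n$. Applied to each term of (1), the first inequality gives

$$m_A(Z)\le e(Z)+K\|Z-A\|^2.\tag{5}$$

We begin with an estimate in the other direction.

LEMMA 1. *Suppose that $X_m(A^*)$ is finite and that $A^*$ does not minimize $e$ on $\Omega$. Then*

$$|e(Z)-m_A(Z)|=o(\|Z-A\|)\qquad\text{as }A,Z\to A^*\text{ in }\Omega.$$

*Proof.* It suffices to show that every sequence of pairs $(A,Z)$ tending to $(A^*,A^*)$ has a subsequence along which the estimate holds. We suppress the index. Recall that if upper semicontinuous functions $u_j$ converge uniformly to $u$ on a compact set, and maximum points $z_j$ of $u_j$ tend to $z$, then $z$ maximizes $u$. Indeed, $u(z)\ge\lim u(z_j)=\max u$.

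Choose $x\in X_m(Z)$ and pass to a subsequence with $x\to x^*$. The fact just recalled, applied to $\bar E(Z,\cdot)$, gives $x^*\in X_m(A^*)$. Fix $N=G(x^*,\alpha)$, $\alpha>0$, containing no other point of $X_m(A^*)$, and let $y$ maximize $\bar E(A,\cdot)$ on $N$. The same fact gives $y\to x^*$. Eventually both $x$ and $y$ are interior to $N$ relative to $\Delta$, and then (H1) yields

$$y\in X(A),\qquad E(A,x)\le E(A,y).\tag{6}$$

Since $E(A,x)\to e(A^*)$ and $E(A,y)\le e(A)$, both $|R(Z,x)|$ and $|R(A,y)|$ tend to $e(A^*)>0$. Eventually $R(Z,x)$ and $R(A,y)$ have the same sign $\sigma$. Otherwise $|f(x)-f(y)|\to2e(A^*)$ along a subsequence, so that $2e(B)\ge|R(B,x)-R(B,y)|\to2e(A^*)$ for every $B\in\Omega$, and $A^*$ would minimize $e$.

Now (4) and (6) give

$$\begin{aligned}e(Z)=\sigma R(Z,x)&\le E(A,y)+\sigma(\nabla F(A,x),Z-A)+K\|Z-A\|^2\\&\le m_A(Z)+K\big(|x-y|+\|Z-A\|\big)\|Z-A\|.\end{aligned}\tag{7}$$

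Since $|x-y|\to0$, the lemma follows from (5) and (7). $\square$

LEMMA 2. *If $A^*$ is not stationary, there are $B\in\Omega$ and $\varepsilon,\delta>0$ such that $\|A_k-A^*\|\le\delta$ implies*

$$m_k(B)\le e(A_k)-\varepsilon\omega,\qquad D_k\ge\varepsilon\min(d_k,\omega)\ge\varepsilon t_k.\tag{8}$$

*Proof.* A short step from $A^*$ in a direction of negative derivative gives a point $B\in\Omega$ with $e(B)+K\|B-A^*\|^2<e(A^*)$. The first inequality follows from (5) and the continuity of $e$. For $\theta=\min(d_k,\omega)/\omega$, the point $A_k+\theta(B-A_k)$ lies in $S(A_k,d_k)$. By convexity, the value of $m_k$ there is at most $e(A_k)-\theta\varepsilon\omega$. This proves the rest. $\square$

THEOREM 1. *Assume* (H1) *and* (H2). *If $A_k$ is not stationary, the algorithm produces $A_{k+1}$. Thus the sequence of iterates is infinite or ends at a stationary point.*

*Proof.* Apply both lemmas with $A^*=A_k$. Lemma 2 gives $D_k>0$. Lemma 1 and the convexity of $m_k$ give

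$$e(A_k+\theta(\bar A_k-A_k))\le e(A_k)-\theta D_k+o(\theta).$$

Since $\beta_1<1$, (2) holds for all small $\theta>0$. $\square$

The next lemma records what we need about the radii.

LEMMA 3. (a) *If $m_k(B)<\bar e_k$ for some $B\in\Omega$, then $t_k=d_k$.*

(b) *At a successful iteration, $A_{k+1}=\bar A_k$.*

(c) *If the sequence $\{A_k\}$ is infinite and converges, then $d_k\to0$.*

*Proof.* (a) If $t_k<d_k$, a short move from $\bar A_k$ toward $B$ stays in $S(A_k,d_k)$ and lowers the convex function $m_k$. This is impossible.

(b) Since $\beta_2\le1-\beta_1$, (3) implies (2) with $\theta=1$.

(c) By (b), $d_{k+1}\le\gamma_1d_k+\gamma_2\|A_{k+1}-A_k\|$ at every iteration. Also $d_{k+1}\le\gamma_2\omega$. Hence $\limsup d_k\le\gamma_1\limsup d_k<\infty$, and $d_k\to0$. $\square$

THEOREM 2. *Assume* (H1) *and* (H2). *If the sequence $\{A_k\}$ is infinite, each of its limit points is stationary.*

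*Proof.* Suppose that a limit point $A^*$ is not stationary, and take $B,\varepsilon,\delta$ from Lemma 2. The values $e(A_k)$ decrease to $e(A^*)$. By (2) and (8),

$$e(A_k)-e(A_{k+1})\ge\beta_1\varepsilon\|A_{k+1}-A_k\|\qquad\text{if }\|A_k-A^*\|\le\delta.\tag{9}$$

Therefore the quantity

$$V_k=\|A_k-A^*\|+\frac{e(A_k)-e(A^*)}{\beta_1\varepsilon}$$

satisfies $V_{k+1}\le V_k$ whenever $V_k\le\delta$. A subsequence of $\{V_k\}$ tends to zero, so the whole sequence does. Thus $A_k\to A^*$. Lemma 3(c) gives $d_k\to0$, and so $\bar A_k\to A^*$.

Lemma 1 now gives $|e(\bar A_k)-\bar e_k|=o(t_k)$. Since $D_k\ge\varepsilon t_k$, all sufficiently late iterations are successful. Moreover, $\bar e_k\to e(A^*)$, whereas $\limsup m_k(B)\le e(A^*)-\varepsilon\omega$. By Lemma 3(a), $t_k=d_k$ for large $k$. Hence $d_{k+1}=\gamma_2d_k$ for all large $k$, which contradicts $d_k\to0$. $\square$

**4. Discussion.** The convergence proof is complete. We show here that the same estimates also give the quadratic convergence theorem [8, Theorem 4]. The principle that linear growth at a minimum and a second-order model error produce quadratic convergence is well known; see Cromme [6] and Burke and Ferris [3]. What has to be checked is the model error and the behavior of the radii.

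*Definition.* We call $A^*$ *regular* if $e(A^*)>0$, the set $X_m(A^*)$ is finite, and the following conditions hold.

(a) For each $x^*\in X_m(A^*)$, either $f$ is of class $C^2$ near $x^*$ and $E''_x(A^*,x^*)\ne0$, or there is an $\alpha>0$ such that $X(A)\cap G(x^*,\alpha)=\{x^*\}$ for all $A\in\Omega$ near $A^*$.

(b) There is a $\kappa>0$ such that $e'(A^*;Z-A^*)\ge\kappa\|Z-A^*\|$ for all $Z\in\Omega$.

The condition $e(A^*)>0$ follows from the finiteness of $X_m(A^*)$ unless $\Delta$ is a finite set. The theorem in [8] also requires $X_m(A^*)$ to have exactly $n+1$ elements and $A^*$ to be interior to $\Omega$. We need neither condition.

LEMMA 4. *Assume* (H1), *and let $A^*$ be regular. There are $C,C'>0$ such that, for $A,Z\in\Omega$ near $A^*$,*

$$e(Z)\ge e(A^*)+C\|Z-A^*\|,\qquad |e(Z)-m_A(Z)|\le C'\|Z-A\|^2.\tag{10}$$

*Proof.* By condition (b), the convex function $e(Z)+K'(Z-A^*,Z-A^*)$ is at least $e(A^*)+\kappa\|Z-A^*\|$. This gives the first inequality.

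For the second, argue along subsequences and choose $x,x^*,N,y$ as in Lemma 1, with $N$ small. The hypothesis that $A^*$ is not a minimizer served there only to compare signs. Here condition (a) implies that $f$ is continuous at $x^*$ or that eventually $x=y=x^*$. In either case $R(Z,x)$ and $R(A,y)$ tend to $R(A^*,x^*)\ne0$, so (7) holds. In view of (5), it remains to prove $|x-y|=O(\|Z-A\|)$.

This is trivial under the second alternative in (a), or if $x^*$ is isolated in $\Delta$. It is also trivial if $E'_x(A^*,x^*)\ne0$, since then $x^*$ is an endpoint and strict monotonicity gives $x=y=x^*$. In the remaining case $E''_x(A^*,x^*)<0$. For some $\mu>0$, both $E(A,\cdot)$ and $E(Z,\cdot)$ then eventually have second derivative at most $-\mu$ on the interval $N$. Their maximum points on $N$ are $y$ and $x$, respectively, so

$$\mu|x-y|^2\le[E(A,y)-E(A,x)]+[E(Z,x)-E(Z,y)]\le K|x-y|\,\|Z-A\|.$$

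For the last inequality, cancel $f$ and integrate the second bound in (4) along the segment from $A$ to $Z$. $\square$

THEOREM 3. *Assume* (H1). *If the sequence $\{A_k\}$ is infinite and converges to a regular point $A^*$, then $\|A_{k+1}-A^*\|=O(\|A_k-A^*\|^2)$.*

*Proof.* Put $\rho_k=\|A_k-A^*\|$, which is positive because $e(A_k)>e(A^*)$. By Lemma 3(c), $t_k\le d_k\to0$. All assertions below are for large $k$. From (5) and (10),

$$m_k(A^*)\le e(A^*)+K\rho_k^2\le e(A_k)-\tfrac12C\rho_k.$$

By convexity, $D_k\ge\frac12C\min(d_k,\rho_k)$.

Call $k$ *good* if $\bar e_k\le m_k(A^*)$. This certainly holds if $d_k\ge\rho_k$. For good $k$, (10) gives

$$C|t_k-\rho_k|\le C\|\bar A_k-A^*\|\le e(\bar A_k)-e(A^*)\le K\rho_k^2+C't_k^2.$$

Since $t_k,\rho_k\to0$, it follows that

$$\tfrac12\rho_k\le t_k\le2\rho_k,\qquad\|\bar A_k-A^*\|=O(\rho_k^2).\tag{11}$$

If $k$ is not good, Lemma 3(a) gives $t_k=d_k<\rho_k$.

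In both cases $D_k\ge Ct_k/4$, while $|e(\bar A_k)-\bar e_k|\le C't_k^2$. Thus all late iterations are successful, with $A_{k+1}=\bar A_k$ and $d_{k+1}=\gamma_2t_k$. There are arbitrarily large good indices, since otherwise the radii would eventually increase. If $k$ is large and good, (11) gives $d_{k+1}\ge\rho_k/2\ge\rho_{k+1}$, so $k+1$ is good too. Hence (11) holds for all large $k$. $\square$

**5. Examples.** Both examples satisfy the analyticity assumptions of [8] and can be checked by hand.

*Example 1.* Theorem 2 fails if finiteness is required only at the iterates. Related failures of other trust-region models are given in [2, Section 5] and [5, Section 2.2]. Let

$$\Delta=[-1,1],\qquad\Omega=[-20,20]^2,\qquad F(A,x)=5a_1x+a_2,\qquad f(x)=-200.$$

Then $e(A)=200+5|a_1|+a_2$, and $X(A)=\{\operatorname{sgn}a_1\}$ when $a_1\ne0$. Take the constants recommended in [8], namely $\beta_1=0.01$, $\beta_2=\gamma=0.5$, $\gamma_1=0.3$ and $\gamma_2=2$. Start with $A_0=(5,0)$ and $d_0=13$. We claim that

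$$d_k=13(0.3)^k,\qquad A_k=\Big(5(-0.3)^k,\ -\tfrac{65}{7}\big(1-(0.3)^k\big)\Big).$$

Suppose that this holds for some $k$. The box of radius $d_k$ about $A_k$ lies in $\Omega$, so $\bar A_k=A_k-d_k((-1)^k,1)$ and $D_k=6d_k$. The full step raises $e$ by $2d_k/13$. It is therefore rejected, (3) fails, and $d_{k+1}=0.3d_k$. The half step lowers $e$ by $24d_k/13$ and is accepted. This gives the formulas for $k+1$.

Every iterate has exactly one local maximum point. Nevertheless, the limit $A^*=(0,-65/7)$ is not stationary, since $e$ has derivative $-1$ in the direction $(0,-1)$. Here $X_m(A^*)=\Delta$.

*Example 2.* When $f$ has a jump, the sequence in Theorem 1 may end at a stationary point without the test $D_k=0$ being met. Let $\Delta=[-1,1]$, $\Omega=[-\frac12,\frac12]$ and $F(a,x)=a(1-x)$. Put $f(x)=x^2-1$ for $x<0$ and $f(x)=1-x$ for $x\ge0$.

The functions $E$ and $\bar E$ differ only when $x=0$ and $a>0$. In that case $\bar E$ takes larger values just to the left of $0$, so (H1) holds. The point $A_0=0$ minimizes $e$, because $e(0)=1$ is half the jump of $f$. However, $X(0)=\{0\}$ and $m_0(z)=1-z$. Thus $D_0>0$, and no step satisfies (2). By Lemma 1 and the proof of Theorem 1, such a failure of the line search can occur under (H1) and (H2) only at an iterate that is already a best approximation.
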